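# Infinite Divisibility of Posterior Masses in Finite-dimensional Discrete Priors: a Threshold at Two Thirds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normalized infinitely divisible multinomial (NIDM) process is obtained by normalizing finitely many independent, infinitely divisible masses. Given the data and one latent variable, these masses are again independent. We ask whether they are again infinitely divisible. For generalized gamma intensities of index $\sigma$, we prove that this holds for every sample if and only if $\sigma\le 2/3$, and we express the posterior Lévy intensities through Mittag-Leffler functions. The barrier is universal: for any regularly varying intensity with index in $(2/3,1)$, the mass of every sufficiently large cluster fails to be infinitely divisible. Existing theory reaches $\sigma=1/2$ by way of generalized gamma convolutions, and we show that this class cannot reach further. Our argument rests instead on a zero-free sector, sharp for $\sigma\geq 1/2$, for the generating polynomials of the generalized factorial coefficients.

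**Keywords:** Bayesian nonparametrics; Conjugacy; Generalized factorial coefficients; Infinite divisibility; Tempered stable laws.

## 1 Introduction

Many discrete priors are constructed by normalizing infinitely divisible quantities. Examples are normalized random measures with independent increments, or NRMIs (Regazzini et al., 2003), normalized infinitely divisible laws on the simplex (Favaro et al., 2011), and the NIDM processes of Lijoi et al. (2024), which have a finite number $H$ of atoms. Among homogeneous NRMIs only the Dirichlet process is conjugate (James et al., 2006), but much of the structure returns after conditioning on a latent variable $U$ (James et al., 2009). For the normalized generalized gamma (NGG) process, for instance, the conditional posterior consists of a tilted generalized gamma measure and independent gamma jumps. All of its ingredients are infinitely divisible, whatever the index $\sigma$.

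For NIDM processes, Lijoi et al. (2024, Theorem 5) prove that the masses are independent given the sample and $U$. Each observed atom receives an additional jump, which they specify through its Laplace transform. It is then natural to ask whether the property that names the class survives: *are the posterior masses infinitely divisible?* Equivalently, for fixed $U$, does each further observation add an independent random amount to the mass of the atom it hits, as it does under a Dirichlet prior? To our knowledge this question has not been considered.

In the NGG case it concerns the densities proportional to $s^m e^{-us}f_\sigma(s)$, where $f_\sigma$ is a positive stable density and $m$ is a cluster size. For $\sigma=1/2$ these are generalized inverse Gaussian, and their infinite divisibility is due to Barndorff-Nielsen and Halgreen (1977). The strongest applicable result we know is that of Bosch and Simon (2016): $f_\sigma$ is hyperbolically completely monotone if and only if $\sigma\le1/2$. Together with Bondesson (1992), it shows that for $\sigma\le 1/2$ our laws are generalized gamma convolutions, hence infinitely divisible. Recent work by Wang (2026) and Wang and Yin (2026) treats powers of the random variable, a different operation from multiplying its density by a power.

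We prove that the threshold is $2/3$. An NGG multinomial process has infinitely divisible posterior masses for all samples exactly when $\sigma\le2/3$, regardless of $H$ and of its other parameters. In that range the additional jumps are themselves infinitely divisible, with explicit Lévy intensities. Above $2/3$ the property fails for all large clusters, and it does so for every regularly varying intensity with index in $(2/3,1)$. For $1/2<\sigma\le2/3$, the masses of large clusters are infinitely divisible but not self-decomposable, so they are not generalized gamma convolutions.

Section 2 recalls the posterior representation and reformulates the question. Section 3 reduces the generalized gamma case to the location of the zeros of a polynomial, and locates them. Section 4 gives the obstructions and the main result, Theorem 4. Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

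## 2 NIDM processes and their posterior masses

Let $\rho$ be a Lévy density on $\mathbb R^+$ with infinite total mass, and put $\psi(u)=\int_0^\infty(1-e^{-us})\rho(s)\,ds$. We write $J\sim\mathrm{ID}(a,\rho)$ when $\mathbb E(e^{-uJ})=e^{-a\psi(u)}$. An NIDM process is
$$\tilde p_H=\frac{\sum_{j=1}^H J_j\delta_{\tilde\theta_j}}{\sum_{j=1}^H J_j},\qquad J_j\overset{\rm iid}\sim \mathrm{ID}(a,\rho),\qquad a=\frac cH,$$
where the atoms are iid from a diffuse law and independent of the masses. For integer $m\ge0$ and $u>0$, set
$$F_m(u)=\mathbb E(J^me^{-uJ}),\qquad G_m(u)=\frac{F_{m+1}(u)}{F_m(u)}=-\frac{F_m'(u)}{F_m(u)},$$
and let $J_{m,u}$ have law $s^me^{-us}\,\mathbb P(J\in ds)/F_m(u)$.

Suppose a sample from $\tilde p_H$ has $k$ distinct values, with frequencies $n_1,\dots,n_k$, and put $n_j=0$ for $j>k$. In this notation, Theorem 5 of Lijoi et al. (2024) says that, given the sample and $U=u$, the masses are independent and the $j$th is distributed as $J_{n_j,u}$. Moreover,
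$$J_{m,u}\overset d=J_{0,u}+I_{m,u},\tag{1}$$
with independent summands, where $J_{0,u}\sim\mathrm{ID}(a,e^{-us}\rho(s))$ and $I_{m,u}\geq0$ is the additional jump. For $m\geq1$, $G_m$ is the ratio $\Delta_{m+1,H}/\Delta_{m,H}$ that weights a cluster of size $m$ in their urn scheme.

**Definition 1.** An NIDM process is *closed under updating* if $J_{m,u}$ is infinitely divisible for all $m\ge1$ and $u>0$.

Closure makes the conditional posterior of the weights a normalized infinitely divisible law, with a Lévy intensity that may vary from atom to atom. The following reformulation is standard. Item (iv) is the size-bias criterion of Steutel (1973). Let $(u_0,\infty)$, with $-\infty\le u_0\le0$, be the interior of the set of real $u$ for which $F_0(u)<\infty$.

**Proposition 1.** *For fixed $m\ge0$, the following are equivalent.*

(i) *$J_{m,u}$ is infinitely divisible for some $u>0$.*

(ii) *$J_{m,u}$ is infinitely divisible for all $u>0$.*

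(iii) *$G_m$ is completely monotone on $(u_0,\infty)$.*

(iv) *For all $u>0$, one has $J_{m+1,u}\overset d=J_{m,u}+Y$ for some independent $Y\ge0$.*

*When they hold, $F_m$ has no zeros in the half-plane $\operatorname{Re}u>u_0$.*

**Example 1** (Dirichlet multinomial process). If $\rho(s)=s^{-1}e^{-s}$, then $J_{m,u}$ is gamma with shape $a+m$ and rate $1+u$. The process is closed under updating, and the increments in (iv) are exponential.

## 3 The generalized gamma case

In this section
$$\rho(s)=\frac{s^{-1-\sigma}e^{-\kappa s}}{\Gamma(1-\sigma)},\qquad \psi(u)=\frac{(\kappa+u)^\sigma-\kappa^\sigma}{\sigma},\tag{2}$$
with $0<\sigma<1$ and $\kappa\ge0$, so that $u_0=-\kappa$. Let
$$Q_m(x)=\sum_{\ell=1}^m\mathscr C(m,\ell;\sigma)x^\ell,$$
where the $\mathscr C(m,\ell;\sigma)>0$ are the generalized factorial coefficients. With $Q_0=1$, these polynomials are determined by
$$\sum_{m\ge0}Q_m(x)\frac{t^m}{m!}=\exp\{x-x(1-t)^\sigma\}.\tag{3}$$
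Writing $\eta=a/\sigma$, a Taylor expansion of $F_0$ gives
$$F_m(u)=F_0(u)\,z^{-m}Q_m(\eta z^\sigma),\qquad z=\kappa+u.\tag{4}$$

### 3.1 Zeros of the generalized factorial polynomials

As $\sigma\to0$, $Q_m(x/\sigma)$ tends to the rising factorial $x(x+1)\cdots(x+m-1)$, whose zeros are real. For $\sigma=1/2$, $Q_m(x)/x$ is proportional to a reverse Bessel polynomial, whose zeros lie in the left half-plane (Grosswald, 1978). See Newton and Zeng (2026) for recent stability results on Bessel polynomials. For $\sigma>1/2$ the zeros enter the right half-plane, and the next theorem determines how far.

**Theorem 1.** *For every $m\ge1$,*
$$Q_m(x)\neq0\qquad\text{if }x\ne0\text{ and }|\arg x|<\pi\min\{\sigma,1-\sigma\}.$$
*Conversely, if $\delta>\pi(1-\sigma)$, then for all large $m$ the polynomial $Q_m$ has a zero $x\neq 0$ with $|\arg x|<\delta$.*

The sector is therefore optimal for $\sigma\ge1/2$. For $\sigma\le1/2$, the first assertion also follows from Bosch and Simon (2016), because the Laplace transform of a generalized gamma convolution has no zeros in the cut plane. Our proof integrates along curves of constant phase, an idea familiar from the integral representations of stable densities in Zolotarev (1986).

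Theorem 1 also has a consequence for the multiroom Chinese restaurant of Lijoi et al. (2024, Section 4.2). Given the sample and $U=u$, the numbers of tables $\ell_1,\dots,\ell_k$ are independent. Their probability generating functions are $s\mapsto Q_{n_j}(xs)/Q_{n_j}(x)$, where $x=\eta(\kappa+u)^\sigma$.

Michelen and Sahasrabudhe (2019) prove the following. If a bounded, nonnegative, integer-valued variable has standard deviation $v>0$, and all zeros $\zeta$ of its generating function satisfy $|\arg\zeta|\ge\delta$, then its standardized law is within Kolmogorov distance $C/(\delta v)$ of the standard normal, with $C$ absolute. Applying this to $\sum_j(\ell_j-1)$ gives a bound that is uniform over samples, $u$, $c$, $\kappa$ and $H$.

**Corollary 1.** *Given the sample and $U$, let the total number of tables have standard deviation $v>0$. Its standardized law is within Kolmogorov distance $C/(v\min\{\sigma,1-\sigma\})$ of the standard normal, where $C$ is an absolute constant.*

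### 3.2 Posterior Lévy intensities

A Laplace transform without zeros need not be infinitely divisible. For our laws, however, zeros are the only obstruction. Let $x_1=0,x_2,\dots,x_m$ be the zeros of $Q_m$, and let $E_\sigma(y)=\sum_{r\ge0}y^r/\Gamma(1+r\sigma)$ be the Mittag-Leffler function. Define
$$h_m(s)=m-\sigma\sum_{i=1}^mE_\sigma\!\left(\frac{x_is^\sigma}{\eta}\right),\qquad s>0,\tag{5}$$
with $h_0=0$. This function is real, since the nonreal zeros come in conjugate pairs.

**Theorem 2.** *Under (2), for any $m\ge1$ and $u>0$, the following are equivalent.*

(i) *$J_{m,u}$ is infinitely divisible.*

(ii) *$I_{m,u}$ is infinitely divisible.*

(iii) *$Q_m$ has no zero $x\ne0$ with $|\arg x|<\pi\sigma/2$.*

*In that case $h_m\ge0$, and $I_{m,u}$ has no drift and Lévy density $s^{-1}e^{-(\kappa+u)s}h_m(s)$.*

In particular, infinite divisibility depends on $m$ and $\sigma$ alone.

**Example 2** (NGG multinomial process). Put $y=\sigma x$ and $\epsilon=1-\sigma$. Then
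$$\begin{aligned}Q_2&=y(y+\epsilon),\\ Q_3&=y\{y^2+3\epsilon y+\epsilon(1+\epsilon)\},\\ Q_4&=y\{y^3+6\epsilon y^2+\epsilon(4+7\epsilon)y+\epsilon(1+\epsilon)(2+\epsilon)\}.\end{aligned}$$
The nonzero roots of $Q_2$ and $Q_3$ have negative real part. Hence clusters of size at most three have infinitely divisible masses for every $\sigma$. For instance,
$$h_2(s)=2-\sigma-\sigma E_\sigma\{-(1-\sigma)s^\sigma/a\}.$$
As $\sigma\to1$, the nonzero roots of $Q_4$ are asymptotic to the cube roots of $-2\epsilon$, two of which have arguments $\pm\pi/3$. Thus, for $\sigma$ near one, infinite divisibility already fails at $m=4$.

## 4 Closure under updating

### 4.1 Obstructions for general intensities

We return to an arbitrary $\rho$. The first obstruction comes from the small jumps. Its hypothesis holds whenever $\int_s^\infty\rho$ is regularly varying at zero with index $-\sigma$.

**Theorem 3.** *Let $\psi$ be regularly varying at infinity with index $\sigma\in(0,1)$.*

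(a) *If $\sigma>2/3$, there is $N$ such that $J_{m,u}$ is not infinitely divisible for any $m\ge N$ and $u>0$.*

(b) *If $\sigma>1/2$ and $u>0$ is fixed, then for all large $m$ the variable $J_{m,u}$ is not self-decomposable. In particular, it is not a generalized gamma convolution.*

The constant $2/3$ arises as follows. After rescaling, $G_m$ converges to $1/q(z)$, where $q+q^{1/(1-\sigma)}=z$. This limit has branch points at the arguments $\pm\pi(1-\sigma)/\sigma$. They lie in the open right half-plane, where a completely monotone function must be analytic, exactly when $\sigma>2/3$.

The second obstruction comes from the large jumps. It covers, for example, every intensity with bounded support.

**Proposition 2.** *If $\int_1^\infty e^{\lambda s}\rho(s)\,ds<\infty$ for all $\lambda>0$, then $J_{m,u}$ is not infinitely divisible for any $m\ge2$ and $u>0$.*

### 4.2 The threshold

The sector in Theorem 2 is contained in the sector in Theorem 1 precisely when $\sigma\le2/3$. The positive and negative results therefore meet.

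**Theorem 4.** *An NGG multinomial process with $0<\sigma<1$ is closed under updating if and only if $\sigma\le2/3$. More precisely, condition on the sample and on $U=u$.*

(a) *If $\sigma\le2/3$, the masses are independent with laws $\mathrm{ID}(1,\rho_{n_j,u})$, where*
$$\rho_{m,u}(s)=\frac{e^{-(\kappa+u)s}}{s}\left\{\frac cH\,\frac{s^{-\sigma}}{\Gamma(1-\sigma)}+h_m(s)\right\}.$$
*Each $I_{m,u}$ is infinitely divisible, and*
$$I_{m,u}\overset d=Y_0+\dots+Y_{m-1},$$
*where the $Y_i$ are independent and $Y_i$ has density proportional to $s\rho_{i,u}(s)$.*

(b) *If $\sigma>2/3$, there is $N(\sigma)$, depending on $\sigma$ only, such that no cluster with $n_j\ge N(\sigma)$ has an infinitely divisible mass. If $H\ge3$ and such a cluster is present, the conditional law of the weights cannot be obtained by normalizing any $H$ independent, nonnegative, infinitely divisible variables.*

The last assertion shows that the failure is a property of the weights themselves, and cannot be repaired by choosing other masses. It occurs in every sample of size at least $HN(\sigma)$. It has no counterpart for the NGG process with a diffuse base measure, whose posterior fixed jumps are gamma.

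**Example 3** (NGG multinomial process, cont'd). The NGG multinomial priors used by Lijoi et al. (2024) fall on both sides of the threshold. Their simulations include $\sigma=0.6$, for which the process is closed under updating although large clusters have masses that are not self-decomposable. Their application uses $\sigma=0.87$. As a numerical illustration, $Q_6$ then vanishes at $\sigma x\approx0.37\pm1.52\,i$. The argument is about $76.4^\circ$, below $\pi\sigma/2=78.3^\circ$, so a cluster of six observations already loses the property.

## 5 Discussion

Theorem 4 identifies the NGG multinomial priors that retain two features of the Dirichlet model, conditionally on $U$: the masses stay infinitely divisible, and observations reinforce them by independent increments. The posterior representation and the samplers of Lijoi et al. (2024) do not rely on these features and are valid for every $\sigma$.

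Theorems 2 and 3 concern a single mass, so they apply whenever a generalized gamma variable is updated by a likelihood $s^me^{-us}$. This happens at the atoms of a discrete base measure, as in hierarchical processes (Camerlenghi et al., 2019). It also happens in mixed Poisson models and in the frailty models of Hougaard (1986), where $m$ counts events.

Several finer questions remain open. We have not shown that, for $\sigma>2/3$, the admissible cluster sizes form an interval, nor determined how $N(\sigma)$ behaves as $\sigma\downarrow2/3$. The sector in Theorem 1 is not claimed to be optimal for $\sigma<1/2$. Finally, fractional posteriors lead to noninteger $m$, for which the factorization behind (5) is unavailable.

## References

Barndorff-Nielsen, O. and C. Halgreen (1977). Infinite divisibility of the hyperbolic and generalized inverse Gaussian distributions. *Z. Wahrscheinlichkeitstheorie verw. Gebiete 38*, 309–311.

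Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer.

Bosch, P. and T. Simon (2016). A proof of Bondesson's conjecture on stable densities. *Arkiv för Matematik 54*, 31–38.

Camerlenghi, F., A. Lijoi, P. Orbanz, and I. Prünster (2019). Distribution theory for hierarchical processes. *Annals of Statistics 47*, 67–92.

Clunie, J. (1962). On integral and meromorphic functions. *Journal of the London Mathematical Society 37*, 17–27.

Favaro, S., G. Hadjicharalambous, and I. Prünster (2011). On a class of distributions on the simplex. *Journal of Statistical Planning and Inference 141*, 2987–3004.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II (2nd ed.). Wiley.

Gorenflo, R., A. A. Kilbas, F. Mainardi, and S. V. Rogosin (2014). *Mittag-Leffler Functions, Related Topics and Applications*. Springer.

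Grosswald, E. (1978). *Bessel Polynomials*. Springer.

Hayman, W. K. (1959). Picard values of meromorphic functions and their derivatives. *Annals of Mathematics 70*, 9–42.

Hougaard, P. (1986). Survival models for heterogeneous populations derived from stable distributions. *Biometrika 73*, 387–396.

James, L. F., A. Lijoi, and I. Prünster (2006). Conjugacy as a distinctive feature of the Dirichlet process. *Scandinavian Journal of Statistics 33*, 105–120.

James, L. F., A. Lijoi, and I. Prünster (2009). Posterior analysis for normalized random measures with independent increments. *Scandinavian Journal of Statistics 36*, 76–97.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics 20*, 69–76.

Lijoi, A., I. Prünster, and T. Rigon (2024). Finite-dimensional discrete random structures and Bayesian clustering. *Journal of the American Statistical Association 119*, 929–941.

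Michelen, M. and J. Sahasrabudhe (2019). Central limit theorems and the geometry of polynomials. *arXiv:1908.09020*.

Newton, T. and J. Zeng (2026). Extended Turán stability of Bessel polynomials via Wronskians and generalized gamma convolutions. *arXiv:2612.03642*.

Pillai, R. N. (1990). On Mittag-Leffler functions and related distributions. *Annals of the Institute of Statistical Mathematics 42*, 157–161.

Regazzini, E., A. Lijoi, and I. Prünster (2003). Distributional results for means of normalized random measures with independent increments. *Annals of Statistics 31*, 560–585.

Steutel, F. W. (1973). Some recent results in infinite divisibility. *Stochastic Processes and their Applications 1*, 125–143.

Wang, M. (2026). Infinite divisibility of powers of positive stable random variables. *arXiv:2609.31802*.

Wang, M. and S. Yin (2026). Powers of generalized gamma convolutions. *arXiv:2609.26558*.

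Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.

Zolotarev, V. M. (1986). *One-dimensional Stable Distributions*. American Mathematical Society.

# APPENDIX

## A Proofs

### A.1 Proof of Proposition 1

The Laplace transform of $J_{m,u}$ is $F_m(u+\lambda)/F_m(u)$, and minus its logarithmic derivative is $G_m(u+\lambda)$. Hence $J_{m,u}$ is infinitely divisible if and only if $G_m$ is completely monotone on $(u,\infty)$ (Feller, 1971, XIII.7).

In that case $G_m(z)=\int e^{-zs}\nu(ds)$ for $z>u$, with $\nu$ a positive measure. Such a transform is singular at its abscissa of convergence (Widder, 1941, Chapter II, Theorem 5b), whereas $G_m$ is analytic at every point of $(u_0,\infty)$. The integral therefore converges for $\operatorname{Re}z>u_0$. This proves that (i)–(iii) are equivalent. The equation $F_m'=-G_mF_m$ then holds in that half-plane with $G_m$ analytic, so $F_m$ has no zeros there.

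Finally, the ratio of the Laplace transforms of $J_{m+1,u}$ and $J_{m,u}$ is $G_m(u+\lambda)/G_m(u)$. Bernstein's theorem shows that (iv) is equivalent to (ii). ∎

### A.2 Proof of Theorem 1: the zero-free sector

The coefficients of $Q_m$ are positive, so it suffices to consider $x=|x|e^{i\gamma}$ with $0<\gamma<\pi\min\{\sigma,1-\sigma\}$. Put $\alpha=\gamma/\sigma<\pi$ and $D=\mathbb C\setminus[1,\infty)$. By (3),
$$2\pi i\,\frac{e^{-x}Q_m(x)}{m!}=\oint e^{-\Phi(t)}\frac{dt}t,\qquad \Phi(t)=x(1-t)^\sigma+m\log t,\tag{6}$$
along any closed curve in $D\setminus\{0\}$ with winding number one about the origin.

Write $t=re^{-i\tau}$ and $\log t=\log r-i\tau$. We regard $\Phi$ as a function of $r>0$ and $\tau\in(-\pi,2\pi)$, with $r<1$ when $\tau=0$. Let $\omega=\arg(1-t)\in(-\pi,\pi)$. As $r$ increases from $0$ to $\infty$, $\omega$ moves monotonically from $0$ to $\pi-\tau$ if $\tau>0$, and from $0$ to $-\pi-\tau$ if $\tau<0$. Set
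$$S(t)=t(1-t)^{\sigma-1},\qquad \chi=\tau+(1-\sigma)\omega-\gamma.$$
Then $t\Phi'(t)=m-\sigma xS=m-\sigma|xS|e^{-i\chi}$, and consequently
$$r\,\partial_r\operatorname{Im}\Phi=\sigma|xS|\sin\chi,\qquad \partial_\tau\operatorname{Im}\Phi=\sigma|xS|\cos\chi-m.\tag{7}$$
Also, $\operatorname{Im}\Phi\to\operatorname{Im}x-m\tau$ as $r\to0$.

*Step 1: the saddle point.* Fix $0<\tau<\gamma$. Along this ray $\partial_r\chi>0$, and $\chi$ goes from $\tau-\gamma\in(-\pi,0)$ to $\sigma\tau+\pi(1-\sigma)-\gamma\in(0,\pi)$. Thus $\chi$ vanishes at a single radius $r_*(\tau)$. By (7), $\operatorname{Im}\Phi$ has there its unique minimum on the ray, and this minimum is nondegenerate. The law of sines in the triangle with vertices $0,1,t$ gives
$$r_*(\tau)=\frac{\sin\omega}{\sin(\tau+\omega)},\qquad \omega=\frac{\gamma-\tau}{1-\sigma}.$$
Since $\gamma/(1-\sigma)<\pi$, these points form a smooth arc $A$ running from $t=1$, as $\tau\to0$, to $t=0$, as $\tau\to\gamma$. Put $r_*(0)=1$.

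On $A$ the argument of $S$ is constant, and $S'(t)=(1-\sigma t)(1-t)^{\sigma-2}$ does not vanish in $D$. Hence $|S|$ decreases strictly from $\infty$ to $0$ along $A$. There is exactly one point $t_0\in A$, with angle $\tau_0$ say, at which $\sigma|xS|=m$. It is a simple zero of $\Phi'$.

There is no other zero of $\Phi'$ in $D$. Indeed, a zero requires $\chi\in2\pi\mathbb Z$. If we choose $\tau\in(-\pi,\pi]$, then $\tau+(1-\sigma)\omega$ has the sign of $\tau$ and modulus at most $\pi$. This forces $\chi=0$ and $0<\tau<\gamma$, so the zero lies on $A$.

Let $L=\operatorname{Im}\Phi(t_0)$. By (7), along $A$ the function $\operatorname{Im}\Phi$ increases strictly from $0$ to $L$ and then decreases strictly to $\operatorname{Im}x-m\gamma$. On the ray $\tau=\tau_0$ it decreases from $\operatorname{Im}x-m\tau_0$ to its minimum $L$. Therefore
$$\max\{0,\operatorname{Im}x-m\gamma\}<L<\operatorname{Im}x.\tag{8}$$

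*Step 2: two trapping regions.* In the coordinates $(r,\tau)$, define
$$\begin{aligned}\Omega_+&=\{\tau_0<\tau<\alpha+\pi\},\\ \Omega_-&=\{\gamma-\pi<\tau<0\}\cup\{0\le\tau<\tau_0,\ r<r_*(\tau)\}.\end{aligned}$$
For $r>0$, the function $\Phi$ extends continuously to the boundary of each region. We check that $\operatorname{Im}\Phi\neq L$ on these boundaries, except at $t_0$.

1. On $\tau=\tau_0$, one has $\operatorname{Im}\Phi>L$ away from $t_0$.
2. On $A\setminus\{t_0\}$, one has $\operatorname{Im}\Phi<L$.
3. On $\tau=0$, $r\ge1$, approached from $\tau<0$, one has $\operatorname{Im}\Phi=|x|(r-1)^\sigma\sin(\gamma-\pi\sigma)\le0<L$.
4. On $\tau=\alpha+\pi$, $\chi$ decreases from $\pi+\alpha-\gamma<2\pi$ to $\pi$. By (7) and (8), $\operatorname{Im}\Phi\le\operatorname{Im}x-m(\alpha+\pi)<L$.
5. On $\tau=\gamma-\pi$, $\chi$ decreases from $-\pi$ to $-\pi-(1-\sigma)\gamma$. By (7) and (8), $\operatorname{Im}\Phi\ge\operatorname{Im}x+m(\pi-\gamma)>L$.

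*Step 3: the paths of steepest descent.* Since the saddle is simple, the equation
$$\Phi(t_\pm(v))=\Phi(t_0)+v$$
defines, for small $v\ge0$, two curves that are analytic in $\sqrt v$ and leave $t_0$ in opposite directions. They are transversal to the ray $\tau=\tau_0$, because the second derivative of $\operatorname{Im}\Phi$ at $t_0$ is positive along the ray and zero along the curves. Label them so that the angle $\tau_+(v)$ initially increases and $\tau_-(v)$ initially decreases.

From $d\log t/dv=1/(t\Phi')$ we obtain
$$\frac{d\tau}{dv}=\frac{\sigma|xS|\sin\chi}{|t\Phi'|^2}.$$
Thus $t_-$ starts in the region $\chi<0$, that is, $r<r_*(\tau)$. So $t_\pm$ enters $\Omega_\pm$.

The derivative $\Phi'$ does not vanish in $\Omega_\pm$. By Step 2, and because $\operatorname{Re}\Phi$ increases along the curves, neither curve can reach the boundary of its region at a finite $v>0$. Nor can it reach $r=0$ or $r=\infty$ at a finite $v$, since $|\Phi|\to\infty$ there. Both curves therefore exist for all $v>0$ and stay in their regions. In particular,
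$$\tau_-(v)<\tau_0<\tau_+(v),\qquad v>0.\tag{9}$$

As $v\to\infty$, we have $\operatorname{Re}\Phi\to\infty$. This forces $r\to\infty$, and then $x(1-t_\pm)^\sigma\sim v$. Since $\gamma+\sigma\omega\in(-\pi,\pi)$, it follows that $\omega\to-\alpha$. Hence
$$1-t_\pm(v)\sim(v/|x|)^{1/\sigma}e^{-i\alpha},\qquad\tau_\pm(v)\to\alpha\pm\pi.\tag{10}$$

*Step 4: the integral.* Travel from $t_+(v)$ through $t_0$ to $t_-(v)$, and close the curve with a straight segment. By (10), for large $v$ this curve lies in $D$ and has winding number one about the origin. The segment contributes $O(e^{-v/2})$ to (6). Let $v\to\infty$ and integrate by parts, noting that $\log t_--\log t_+$ vanishes at $v=0$ and is bounded. We obtain
$$2\pi i\,\frac{e^{-x}Q_m(x)}{m!}=e^{-\Phi(t_0)}\int_0^\infty e^{-v}\{\log t_-(v)-\log t_+(v)\}\,dv.$$
The imaginary part of the integral is $\int_0^\infty e^{-v}\{\tau_+(v)-\tau_-(v)\}\,dv$, which is positive by (9). Hence $Q_m(x)\ne0$. ∎

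The converse part of Theorem 1 is proved in A.5.

### A.3 Proof of Theorem 2

Mittag-Leffler functions of a negative argument occur as Lévy densities in Pillai (1990). Here we need a bound for complex arguments.

**Lemma 1.** *On the closed sector $|\arg y|\ge\pi\sigma/2$, the function $E_\sigma$ is bounded and $\operatorname{Re}E_\sigma(y)\le1/\sigma$.*

*Proof.* We use two standard facts (Gorenflo et al., 2014, Chapter 3). First, fix $\vartheta\in(\pi\sigma/2,\pi\sigma)$. As $|y|\to\infty$, one has $E_\sigma(y)=\sigma^{-1}\exp(y^{1/\sigma})+O(1/|y|)$ for $|\arg y|\le\vartheta$, and $E_\sigma(y)=O(1/|y|)$ otherwise. This gives boundedness. Second,
$$E_\sigma(y)=\frac1{2\pi i}\int\frac{e^\zeta\zeta^{\sigma-1}}{\zeta^\sigma-y}\,d\zeta$$
over a Hankel contour enclosing the disc $|\zeta|\le|y|^{1/\sigma}$.

Let $\arg y=\pm\pi\sigma/2$. Collapse the contour onto the negative axis and collect the residue at $y^{1/\sigma}$. This gives
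$$E_\sigma(y)=\frac{\exp(y^{1/\sigma})}\sigma-\frac{\sin\pi\sigma}\pi\int_0^\infty\frac{e^{-r}}{r^\sigma/y+y/r^\sigma-2\cos\pi\sigma}\,\frac{dr}r.$$
The first term has modulus $1/\sigma$. The denominator in the integral has real part at least $2\cos(\pi\sigma/2)-2\cos\pi\sigma>0$, so the integral has positive real part. The inequality therefore holds on both boundary rays, and also at the origin, where $E_\sigma=1$. The maximum principle for bounded harmonic functions extends it to the sector. ∎

We now prove the theorem. By (4), with $z=\kappa+u$,
$$G_m(u)=az^{\sigma-1}+R_m(z),\qquad R_m(z)=\sum_{i=1}^m\left(\frac1z-\frac{\sigma z^{\sigma-1}}{z^\sigma-x_i/\eta}\right).\tag{11}$$
By (1), $-\log\mathbb E(e^{-\lambda I_{m,u}})=\int_z^{z+\lambda}R_m(w)\,dw$. Termwise integration gives
$$\int_0^\infty e^{-ws}E_\sigma(ys^\sigma)\,ds=\frac{w^{\sigma-1}}{w^\sigma-y}\qquad\text{for }w^\sigma>|y|.$$
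Hence $R_m(w)=\int_0^\infty e^{-ws}h_m(s)\,ds$ for large $w$.

Assume (iii). By Lemma 1, $h_m$ is bounded and nonnegative, so the last identity extends analytically to all $w>0$. Therefore
$$-\log\mathbb E(e^{-\lambda I_{m,u}})=\int_0^\infty(1-e^{-\lambda s})\,\frac{e^{-zs}h_m(s)}s\,ds.$$
This proves (ii) and the formula for the Lévy density. Next, (ii) implies (i) by (1). Finally, (i) implies (iii) by Proposition 1 and (4), since $z\mapsto\eta z^\sigma$ maps the right half-plane onto the sector $|\arg x|<\pi\sigma/2$. ∎

### A.4 Proof of Theorem 3

Put $p=1/(1-\sigma)$. For $z>0$, let $q(z)>0$ solve $q+q^p=z$. Define $b_m\to\infty$ by $a\psi(b_m)=m/\sigma$, and set
$$g_m(z)=\frac{b_m}m\,G_m(b_mz).$$

**Lemma 2.** *One has $g_m\to1/q$ locally uniformly on $(0,\infty)$.*

*Proof.* Let $W_m=b_mJ/m$ and $\psi_m(w)=a\psi(b_mw)/m$. By regular variation, $\psi_m(w)\to w^\sigma/\sigma$. By concavity, $\psi_m'(w)\to w^{\sigma-1}$ locally uniformly.

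Fix $z$ and put $q=q(z)$ and $w=q^p$, so that $z=w+q$ and $w^{\sigma-1}=1/q$. Let $\tilde{\mathbb E}$ denote expectation after tilting by $e^{-mwW_m}$. Then
$$\tilde{\mathbb E}(e^{-\lambda W_m})=\exp[-m\{\psi_m(w+\lambda/m)-\psi_m(w)\}]\to e^{-\lambda/q}.$$
Under the tilted laws, $W_m$ thus converges in probability to $1/q$. This is the point at which $y\mapsto ye^{-qy}$ attains its maximum $1/(eq)$. Consequently
$$\begin{aligned}\Lambda_m(z):=\frac1m\log\mathbb E(W_m^me^{-mzW_m})&=-\psi_m(w)+\frac1m\log\tilde{\mathbb E}\{(W_me^{-qW_m})^m\}\\&\to-\frac{q^{p-1}}\sigma-\log q-1.\end{aligned}$$
Since $dz/dq=1+pq^{p-1}$ and $(p-1)/\sigma=p$, the derivative of the limit with respect to $z$ is $-1/q$. The functions $\Lambda_m$ are convex with $\Lambda_m'=-g_m$, so their derivatives converge locally uniformly. ∎

**Lemma 3.** *The function $1/q$ has no analytic continuation to a sector $|\arg z|<\delta$ with $\delta>\pi(1-\sigma)/\sigma$. The sector may be taken on the Riemann surface of the logarithm.*

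*Proof.* Suppose it has one. Then $q$ is meromorphic in the sector. Let $f$ be the analytic solution of $f+\zeta f^p=1$ near $\zeta=0$, with $f(0)=1$. We have $q(z)=zf(z^{p-1})$ for small positive $z$, hence for all small $z$ in the sector.

Put $\vartheta=\pi/(p-1)=\pi(1-\sigma)/\sigma$ and $y(\xi)=e^{-i\vartheta}q(\xi e^{i\vartheta})$. For small $\xi>0$, we have $y(\xi)=\xi f(-\xi^{p-1})$, which is the small positive solution of $y-y^p=\xi$. By analytic continuation, $y$ coincides with this branch on $(0,\xi_*)$, where $\xi_*=\max_{y>0}(y-y^p)$. As $\xi\uparrow\xi_*$, the branch stays bounded while its derivative tends to infinity. This is impossible for a function that is meromorphic at $\xi_*$. ∎

To prove (a), suppose that for infinitely many $m$ some $J_{m,u}$ is infinitely divisible. By Proposition 1, the corresponding $g_m$ are completely monotone on $(0,\infty)$. So is their limit $1/q$, which therefore extends analytically to $|\arg z|<\pi/2$. Lemma 3 gives $\pi/2\le\pi(1-\sigma)/\sigma$, that is, $\sigma\le2/3$.

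To prove (b), recall that a self-decomposable law on $\mathbb R^+$ has a drift $d\ge0$ and a Lévy density $K(s)/s$, with $K$ nonincreasing and vanishing at infinity. If $J_{m,u}$ has such a law, then
$$\lambda G_m(u+\lambda)=d\lambda+\int_0^\infty(1-e^{-\lambda s})\,\{-dK(s)\}$$
is concave in $\lambda$. Hence $z\mapsto zg_m(z+u/b_m)$ is concave. If this holds for infinitely many $m$, Lemma 2 shows that $z/q(z)-1=q(z)^{p-1}$ is concave. This function is positive and asymptotic to $z^{p-1}$ at zero. Concavity therefore requires $p\le2$, that is, $\sigma\le1/2$. ∎

### A.5 Proof of Theorem 1: sharpness

We may assume $\pi(1-\sigma)<\delta<\pi$. Suppose that infinitely many $Q_m$ have no nonzero root with $|\arg x|<\delta$. Take $a=1$ and $\kappa=0$ in (2), so that $b_m=m^{1/\sigma}$. By (11),
$$g_m(z)=z^{\sigma-1}+\frac1z-\frac\sigma{mz}\sum_{i=1}^m\left(1-\frac{\sigma x_i}{mz^\sigma}\right)^{-1}.$$
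On compact subsets of the sector $|\arg z|<\delta/\sigma$, the angle between $z^\sigma$ and each nonzero $x_i$ is bounded away from zero. Along the subsequence, the $g_m$ are therefore analytic and locally uniformly bounded in this sector. By Vitali's theorem and Lemma 2, $1/q$ extends analytically to the sector, contradicting Lemma 3. ∎

### A.6 Proof of Proposition 2

We use the following theorem of Hayman (1959) and Clunie (1962): if $f$ is entire and $ff^{(m)}$ has no zeros for some $m\ge2$, then $f(z)=e^{Az+B}$.

Under our hypothesis $u_0=-\infty$, and $F_0=e^{-a\psi}$ is entire and has no zeros. If $J_{m,u}$ were infinitely divisible, then $F_m=(-1)^mF_0^{(m)}$ would have no zeros, by Proposition 1. Thus $F_0$ would be an exponential and $J$ would be constant, which is impossible because $\rho\neq0$. ∎

### A.7 Proof of Theorem 4

If $\sigma\le2/3$, then $\pi\sigma/2\le\pi\min\{\sigma,1-\sigma\}$. Theorems 1 and 2, together with (1), give infinite divisibility and the intensities $\rho_{m,u}$. It follows that
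$$G_i(u+\lambda)=\int_0^\infty e^{-\lambda s}s\rho_{i,u}(s)\,ds,$$
so $Y_i$ has Laplace transform $G_i(u+\lambda)/G_i(u)$. The product of these transforms over $0\le i<m$ telescopes to the transform of $I_{m,u}$. This proves (a).

If $\sigma>2/3$, Theorem 3 provides $N$, and Theorem 2 shows that it can be chosen to depend on $\sigma$ only. For the last assertion we use the argument of Kotlarski (1967). Denote the posterior masses by $X_1,\dots,X_H$, relabelled so that $X_1$ is not infinitely divisible. Suppose that independent nonnegative variables $\bar X_1,\dots,\bar X_H$ yield the same law after normalization. They are then almost surely positive, and
$$(X_1/X_3,\,X_2/X_3)\overset d=(\bar X_1/\bar X_3,\,\bar X_2/\bar X_3).$$

Let $\varphi_j$ and $\bar\varphi_j$ be the characteristic functions of $\log X_j$ and $\log\bar X_j$. Near zero, the continuous functions $d_j=\log(\bar\varphi_j/\varphi_j)$ vanish at the origin and satisfy
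$$d_1(s)+d_2(t)+d_3(-s-t)=0.$$
Setting $s=0$ and then $t=0$ shows that $d_1=d_2$ and that this function is locally additive, hence linear. Since $d_1(-s)=\overline{d_1(s)}$, we have $d_1(s)=i\beta s$ for some real $\beta$.

Thus $\log\bar X_1$ and $\beta+\log X_1$ have the same characteristic function near zero, and hence the same moments. Now $\mathbb E(X_1)<\infty$ because $u>0$, and $\mathbb E(1/X_1)<\infty$ because the cluster is nonempty. So $\log X_1$ has a finite moment generating function near zero, and its moments determine its law. Therefore $\bar X_1\overset d=e^\beta X_1$, which is not infinitely divisible. ∎
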